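# ON THE ASYMPTOTIC NORMALITY OF PARZEN'S ESTIMATE OF THE MODE

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** If the mode of a density $f$ is estimated by maximizing a kernel estimate $f_n$, how much must one know about $f_n$ to show that the error is asymptotically normal?

The main result of Parzen [4], his Theorem 5A, establishes this normality for a smooth density with a unique nondegenerate mode, a smooth kernel, and a suitable range of bandwidths $h$. His proof draws on an approximation theorem of Bochner [1] and its uniform version, a separate theorem on uniform consistency, asymptotic formulas for the variance and a higher moment, and the central limit theorem for triangular arrays. The later proofs known to us gain generality by heavier means. Eddy [2] reached bandwidths with $nh^5\to\infty$, and kernels with one bounded derivative, through weak convergence of a rescaled $f_n$ in a function space. Romano [6] used weak convergence to treat data-dependent bandwidths. Yamasaki and Tanaka [7], following Mokkadem and Pelletier [3], treat several dimensions with the help of covering numbers.

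In Sections 2 to 4 we prove all four assertions of Parzen's theorem, under his hypotheses, with none of these tools. One random integral controls $f_n$, $f_n''$ and the location of the maximum together. One passage to the limit, in an exact formula for a characteristic function, gives both the normality of $f_n'$ at the mode and the variance of the limit law. The Fourier bounds and the final linearization are Parzen's, and the use of characteristic functions follows Lévy's classical argument. The saving lies in arranging them so that the preliminary theory is not needed.

Theorem 4B then shows that the normality of the sample mode does not depend on $f_n''$ at all. With the other hypotheses unchanged, a square integrable first derivative of the kernel and $nh^5\to\infty$ are enough. A one-line inequality, (4.8), takes the place of tightness and weak convergence of random functions; we have not met it in this problem before. Section 5 recovers Parzen's consistency and normality theorems for the density itself.

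We use only textbook facts of integration and Fourier analysis, Lévy's continuity theorem, and Slutsky's lemma.

**1. The estimates and the assumptions.** Let $X_1,X_2,\dots$ be independent, with density $f$ and characteristic function $\varphi$. Throughout, $K$ is a *weighting function* in the sense of [4]: it is even, bounded and integrable, $\int K=1$, and $yK(y)\to0$ as $|y|\to\infty$. Integrals without limits extend over the real line. For $h=h(n)>0$ put

$$f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad k(u)=\int e^{-iuy}K(y)\,dy,\qquad a=(nh^3)^{1/2}.$$

Parzen's hypotheses are the following, for some $\delta$ with $0<\delta<1$:

$$\int|u|^{2+\delta}|\varphi(u)|\,du<\infty,\ \text{ and $f$ attains its maximum at a single point }\theta; \tag{1.1}$$

$$\{1-k(u)\}/|u|^r\ \text{ has a finite nonzero limit as $u\to0$, for some }r\ge2; \tag{1.2}$$

$$nh^{5+2\delta}\to0; \tag{1.3}$$

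$$\int|u|^{2+\delta}|k(u)|\,du<\infty\quad\text{and}\quad nh^6\to\infty. \tag{1.4}$$

Note that (1.3) forces $h\to0$.

Whenever $k$ and $\varphi$ are integrable we take, as in [4], the continuous versions of $K$ and $f$, which vanish at infinity. Then $f_n$ attains its maximum, and the *sample mode* $\theta_n$ is any measurable choice of a maximizing point. With $\varphi_n(u)=n^{-1}\sum_j e^{iuX_j}$, Fourier inversion gives

$$f_n(x)-f(x)=\frac1{2\pi}\int e^{-iux}\psi_n(u)\,du,\qquad \psi_n(u)=k(hu)\varphi_n(u)-\varphi(u). \tag{1.5}$$

Under (1.1), $f$ has two continuous derivatives and $f'(\theta)=0$. Under (1.4), $K$ also has two continuous derivatives. Since $k$ is bounded, Parseval's identity then gives

$$J=\int K'(y)^2\,dy=\frac1{2\pi}\int u^2k(u)^2\,du<\infty. \tag{1.6}$$

**2. Uniform consistency.** Parzen's theorem calls for the case $m=2$ of the next lemma. The case $m=0$ is used only in the later results.

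LEMMA 2A. *Let $m$ be $0$ or $2$. Suppose that $(1+|u|^m)(|k(u)|+|\varphi(u)|)$ is integrable, that $h\to0$, and that $nh^{2m+2}\to\infty$. Then*

$$D_n=\int(1+|u|^m)\,|\psi_n(u)|\,du$$

*bounds both $\sup|f_n-f|$ and $\sup|f_n^{(m)}-f^{(m)}|$, and $E[D_n^2]\to0$. If $f$ has a unique mode $\theta$, then $\theta_n\to\theta$ in probability.*

PROOF. The two bounds are read off from (1.5). Since $E|\varphi_n(u)-\varphi(u)|^2\le1/n$, Minkowski's inequality gives, for $h\le1$,

$$E^{1/2}[D_n^2]\le\frac1{n^{1/2}h^{m+1}}\int(1+|v|^m)|k(v)|\,dv+\int(1+|u|^m)\,|1-k(hu)|\,|\varphi(u)|\,du. \tag{2.1}$$

The first term tends to $0$ by hypothesis, and the second by dominated convergence. Finally, $f_n(\theta_n)\ge f_n(\theta)$ implies

$$f(\theta_n)\ge f(\theta)-2\sup|f_n-f|. \tag{2.2}$$

As $f$ is continuous and vanishes at infinity, its supremum over $|x-\theta|\ge\epsilon$ is less than $f(\theta)$ for each $\epsilon>0$. Hence $P[|\theta_n-\theta|\ge\epsilon]\to0$. ∎

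**3. The slope of the estimate at the true mode.** A density with a mode is bounded. This allows us to find the limit law of $f_n'(\theta)$ directly by dominated convergence.

LEMMA 3A. *Suppose that (1.1)–(1.3) hold, that $K$ is absolutely continuous with $J=\int K'^2<\infty$, and that $nh\to\infty$. Then*

$$b_n=a\sup_x|E[f_n'(x)]-f'(x)|\to0, \tag{3.1}$$

$$Y_n=af_n'(\theta)\to N(0,f(\theta)J)\quad\text{in distribution.} \tag{3.2}$$

PROOF. By (1.2) and the boundedness of $k$, there is a constant $C$ with $|1-k(v)|\le C|v|^{1+\delta}$ for all $v$. Now $E[f_n']$ is the convolution of the square integrable functions $h^{-2}K'(\cdot/h)$ and $f$. Parseval's identity therefore gives

$$b_n\le a\int|u|\,|1-k(hu)|\,|\varphi(u)|\,du\le C(nh^{5+2\delta})^{1/2}\int|u|^{2+\delta}|\varphi(u)|\,du\to0.$$

In particular $E[Y_n]\to0$.

Write $e^{iz}=1+iz-z^2R(z)$ for real $z$, where $R$ is continuous and $|R|\le R(0)=\tfrac12$. The variable $Y_n$ is a sum of $n$ independent copies of $(nh)^{-1/2}K'((\theta-X_1)/h)$. Substituting $X_1=\theta-hy$ in the expectation, we obtain exactly $E[e^{itY_n}]=(1+w_n/n)^n$, where

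$$w_n=itE[Y_n]-t^2\int R\Big(\frac{tK'(y)}{(nh)^{1/2}}\Big)K'(y)^2f(\theta-hy)\,dy. \tag{3.3}$$

The integrable function $\tfrac12f(\theta)K'(y)^2$ is both a bound for the modulus of the integrand and its pointwise limit. Thus $w_n\to-\tfrac12t^2f(\theta)J$, and $E[e^{itY_n}]\to\exp\{-\tfrac12t^2f(\theta)J\}$ for every $t$. ∎

**4. Asymptotic normality of the sample mode.** We can now prove Theorem 5A of [4].

THEOREM 4A. *Suppose that (1.1)–(1.4) hold, and let $\theta_n^*$ be any random variable between $\theta_n$ and $\theta$. Then*

$$E\big[\sup_x|f_n''(x)-f''(x)|^2\big]\to0, \tag{4.1}$$

$$f_n''(\theta_n^*)\to f''(\theta)\quad\text{in probability,} \tag{4.2}$$

$$(nh^3)^{1/2}f_n'(\theta)\to N(0,f(\theta)J)\quad\text{in distribution,} \tag{4.3}$$

*and, provided $f''(\theta)<0$,*

$$(nh^3)^{1/2}(\theta_n-\theta)\to N\big(0,\,f(\theta)J/f''(\theta)^2\big)\quad\text{in distribution.} \tag{4.4}$$

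REMARK. The inequality $f''(\theta)<0$ is part of formula (5.1) of [4]. We state it explicitly because it does not follow from uniqueness of the mode, and (4.4) has no meaning without it.

PROOF. Lemma 2A with $m=2$ gives (4.1), and Lemma 3A gives (4.3). By (4.1), the consistency of $\theta_n$ and the continuity of $f''$, the supremum of $|f_n''(x)-f''(\theta)|$ over $x$ between $\theta$ and $\theta_n$ tends to $0$ in probability. This proves (4.2). It also shows that the integral in

$$0=af_n'(\theta_n)=Y_n+a(\theta_n-\theta)\int_0^1f_n''\big(\theta+v(\theta_n-\theta)\big)\,dv$$

tends to $f''(\theta)$ in probability. Slutsky's lemma yields (4.4). ∎

*Dispensing with the second derivative.* The proof of Parzen's theorem is now complete. His condition (1.4) is restrictive, however. It excludes the kernels $\max(1-|y|,0)$ and $\tfrac12e^{-|y|}$, and it is compatible with (1.3) only when $\delta>\tfrac12$. Neither restriction is needed for the two limit laws.

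THEOREM 4B. *Suppose that (1.1)–(1.3) hold and that $f''(\theta)<0$. In place of (1.4), suppose only that $K$ is absolutely continuous with $J<\infty$, and that $nh^5\to\infty$. Then (4.3) and (4.4) hold.*

REMARK. The condition $nh^5\to\infty$ is that of Eddy [2]. He also treats bandwidths for which the bias survives in the limit, which we do not. The completion of the square at the end of the proof is a standard device (see Pollard [5], Chapter VII).

PROOF. Since $k$ is bounded and $uk(u)$ is square integrable, $k$ is integrable by Schwarz's inequality. Lemma 2A with $m=0$ shows that $\theta_n\to\theta$ in probability, and Lemma 3A gives (4.3).

Put $Z_n(s)=a(f_n'-f')(\theta+s/a)$, so that $Z_n(0)=Y_n$. Separating variance and squared mean, and using independence and $f\le f(\theta)$, we find

$$E|Z_n(s)-Y_n|^2\le f(\theta)\int\Big\{K'\Big(y+\frac{s}{ah}\Big)-K'(y)\Big\}^2dy+4b_n^2. \tag{4.5}$$

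The right side is at most $4f(\theta)J+4b_n^2$. It tends to $0$ for each $s$, because translation is continuous in $L^2$ and

$$ah=(nh^5)^{1/2}\to\infty. \tag{4.6}$$

By Fubini's theorem and dominated convergence, the random variable

$$\rho_n=\int\frac{|Z_n(v)-Y_n|}{1+v^2}\,dv \tag{4.7}$$

therefore has expectation tending to $0$. Since $1+v^2\le1+s^2$ for $v$ between $0$ and $s$,

$$\Big|\int_0^sZ_n(v)\,dv-sY_n\Big|\le(1+s^2)\rho_n\quad\text{for all real $s$ simultaneously.} \tag{4.8}$$

Let $c=-f''(\theta)$, and write $f(\theta+t)-f(\theta)=-\tfrac12ct^2+t^2\eta(t)$, where $\eta(t)\to\eta(0)=0$ as $t\to0$. By (4.8),

$$\Big|a^2\{f_n(\theta+s/a)-f_n(\theta)\}-\big(sY_n-\tfrac12cs^2\big)\Big|\le(1+s^2)\{\rho_n+|\eta(s/a)|\}. \tag{4.9}$$

The first function on the left is greatest at $T=a(\theta_n-\theta)$. The parabola is greatest at $S=Y_n/c$, where it exceeds its value at $T$ by $\tfrac12c(T-S)^2$. Applying (4.9) at these two points, with $\epsilon_n=\rho_n+|\eta(S/a)|+|\eta(T/a)|$, gives

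$$\tfrac12c(T-S)^2\le\epsilon_n(2+S^2+T^2)\le\epsilon_n\{2+3S^2+2(T-S)^2\}.$$

Now $S$ is bounded in probability, $a\to\infty$, and $T/a=\theta_n-\theta\to0$ in probability. Hence $\epsilon_n\to0$ in probability. When $\epsilon_n\le c/8$, the last display gives $(T-S)^2\le4\epsilon_n(2+3S^2)/c$. Thus $T-S\to0$ in probability, and (4.4) follows from (4.3). ∎

**5. Consistency and normality of the density estimate.** Parzen proves these properties under weaker conditions on $f$ than (1.1). They were not used above, but the same two computations yield them.

*Uniform consistency (Theorem 3A of [4]).* Let $f$ be uniformly continuous, so that it is bounded and vanishes at infinity. Let $k$ be integrable, $h\to0$ and $nh^2\to\infty$. The first term of (2.1), with $m=0$, bounds the root mean square of $\sup|f_n-E[f_n]|$. Also

$$\sup|E[f_n]-f|\le\int|K(y)|\sup_x|f(x-hy)-f(x)|\,dy\to0$$

by dominated convergence. Thus $\sup|f_n-f|\to0$ in mean square. By (2.2), $\theta_n\to\theta$ in probability if the mode is unique.

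*Behavior at a point (Sections 1 and 2 of [4]).* Let $K$ be any weighting function, let $f$ be continuous at $x$, and let $h\to0$ and $nh\to\infty$. Choose $\gamma>0$ so that $f$ is bounded on $[x-\gamma,x+\gamma]$. Since $f$ may be unbounded elsewhere, we need here the tail estimate from Bochner's argument:

$$\int_{|hy|>\gamma}|K(y)|f(x-hy)\,dy\le\frac1h\sup_{|y|>\gamma/h}|K(y)|\le\frac1\gamma\sup_{|y|>\gamma/h}|yK(y)|\to0.$$

As $K$ is bounded, the corresponding integral of $K^2$ also tends to $0$. On $|hy|\le\gamma$ dominated convergence applies. Consequently

$$E[f_n(x)]=\int K(y)f(x-hy)\,dy\to f(x),$$

$$nh\operatorname{Var}[f_n(x)]=\int K(y)^2f(x-hy)\,dy-hE^2[f_n(x)]\to\sigma^2=f(x)\int K^2,$$

and $f_n(x)$ is consistent in mean square.

Formula (3.3) holds with $W_n=(nh)^{1/2}f_n(x)$, $K$ and $x$ in place of $Y_n$, $K'$ and $\theta$. The same splitting of the integral gives $w_n=itE[W_n]-\tfrac12t^2\sigma^2+o(1)$. Since $|w_n|^2/n=O(h)$, we have $(1+w_n/n)^n=\exp\{w_n+o(1)\}$. Multiplying by $e^{-itE[W_n]}$, we conclude that

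$$(nh)^{1/2}\{f_n(x)-E[f_n(x)]\}\to N(0,\sigma^2)\quad\text{in distribution.}$$

When $f(x)>0$, the standardized estimate is therefore asymptotically $N(0,1)$.
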